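# A short proof of the asymptotic normality of the censored kernel Hill estimator, under corrected bias conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ndao, Diop and Dupuy state a central limit theorem for a kernel Hill estimator of the conditional extreme-value index of a right-censored heavy-tailed variable. That statement is shown to be false without further assumptions. A corrected version, with the same rate and variance, is proved at interior covariate values from one elementary tail estimate and one scalar application of Lyapunov's theorem. The correction constrains the local proportion of uncensored exceedances and changes the argument of the second-order rate function. The constraint holds when the response satisfies the regularity and rate conditions imposed on the observed minimum. At interior points, the argument covers every model for which the original statement is true.

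*Keywords:* Conditional extreme-value index, random censoring, kernel estimator, asymptotic normality, bias.

## 1. Introduction

The extreme-value index measures how slowly a heavy tail decays, and it must be estimated before one can extrapolate beyond the data. When it depends on a random covariate, the estimation can be localized with a kernel. Daouia *et al.* (2011) do this for extreme quantiles and Goegebeur *et al.* (2014) for Hill-type estimators.

Under random right-censoring, Beirlant *et al.* (2007) and Einmahl *et al.* (2008) divide Hill's estimator by the proportion of uncensored exceedances. Brahimi *et al.* (2015) give a Gaussian approximation of the resulting statistic. With both censoring and random covariates, Stupfler (2016) studies a local moment estimator, Goegebeur *et al.* (2019) a bias-corrected likelihood estimator, and Bladt and Øhlenschlæger (2024) Kaplan-Meier integrals. The censored kernel Hill estimator is due to Ndao *et al.* (2016), hereafter NDD. Their main result, Theorem 2.2, asserts its asymptotic normality, and we know of no other proof for this estimator. (We refer throughout to the preprint of NDD and have not compared it with the journal version.)

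NDD treat the Hill statistic and the uncensored proportion separately. Their argument uses three lemmas, a limit theorem for the proportion, the Cramér-Wold device in dimensions two and three, two applications of the Delta method, and moment expansions quoted from Goegebeur *et al.* (2014).

In this paper we cancel the common denominator of the two statistics. The error of the estimator is then a single centred sum divided by a quantity with a constant limit. All the moments we need are integrals of one tail estimate, which we prove directly. Linearizing a ratio in this way is standard. The summand is, up to a factor, the score of the censored exponential likelihood that underlies the estimator of Beirlant *et al.* (2007).

We do not prove Theorem 2.2 of NDD word for word, because **it is false as stated**. Its Lipschitz and second-order assumptions concern only the law of the observed minimum, and they do not control the bias of the uncensored proportion. Its condition on the Hill bias is also too weak when the index of the minimum exceeds one, and boundary covariate values must be excluded. We prove the corrected theorem, and we show that at interior points our argument recovers the original statement in every model where it is true. Conditions on the bias of the proportion already appear, without covariates, in Einmahl *et al.* (2008) and Brahimi *et al.* (2015, Theorem 2.2).

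Section 2 contains the estimator and the results, Section 3 the counterexamples, and Section 4 some closing comments. The proofs are in the appendix.

## 2. The estimator and its asymptotic properties

### 2.1. The estimator

Let $X$ have density $g$ on a bounded set $\mathcal X\subset\mathbb R^p$. Let $Y$ and $C$ be non-negative and independent given $X$. We observe $n$ independent copies $(X_i,Z_i,\delta_i)$ of $(X,Z,\delta)$, where $Z=\min(Y,C)$ and $\delta=1_{\{Y\le C\}}$. The conditional distribution functions of $Y,C,Z$ are $F,G,H$, and a bar denotes a survival function. These functions need not be continuous. The tails are heavy:

**(C1)** $\bar F(u|x)=u^{-1/\gamma_1(x)}L_1(u|x)$ and $\bar G(u|x)=u^{-1/\gamma_2(x)}L_2(u|x)$, where $\gamma_1,\gamma_2$ are positive and continuous and $L_1(\cdot|x),L_2(\cdot|x)$ are slowly varying.

Hence $\bar H(u|x)=u^{-1/\gamma(x)}L(u|x)$, with $1/\gamma=1/\gamma_1+1/\gamma_2$ and $L=L_1L_2$. We put $p_x=\gamma(x)/\gamma_1(x)$.

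Take a kernel $K$, a deterministic bandwidth $h=h_n\to0$ and a deterministic threshold $t_n$. Set
$$
w=K\Big(\frac{x-X}{h}\Big),\qquad R=\log(Z/t_n)\,1_{\{Z>t_n\}},\qquad D=\delta\,1_{\{Z>t_n\}},
$$
with sample versions $w_i,R_i,D_i$. NDD divide the kernel Hill estimator $\sum w_iR_i/\sum w_i1_{\{Z_i>t_n\}}$ by the proportion $\sum w_iD_i/\sum w_i1_{\{Z_i>t_n\}}$. Their estimator and its population counterpart are therefore
$$
\widehat\gamma^{(c,H)}_{t_n}(x)=\frac{\sum_{i=1}^n w_iR_i}{\sum_{i=1}^n w_iD_i},\qquad \theta_n=\frac{\mathbb E[wR]}{\mathbb E[wD]}. \tag{2.1}
$$
The estimator is set to $0$ if its denominator vanishes.

### 2.2. Asymptotic results

The other conditions of NDD are as follows. Here $d$ is the Euclidean distance, $x,x'$ range over $\mathcal X$, and $c_\gamma,c_L,c_g>0$ and $u_0>1$ are constants.

**(C2)** $|1/\gamma(x)-1/\gamma(x')|\le c_\gamma d(x,x')$.

**(C3)** $|\log L(u|x)-\log L(u|x')|\le c_L d(x,x')\log u$ for $u\ge u_0$.

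**(C4)** $|g(x)-g(x')|\le c_g d(x,x')$.

**(C5)** Let $U(y|x)=H^{\leftarrow}(1-1/y\,|x)$, where $H^{\leftarrow}$ is the generalized inverse. There is a regularly varying function $b(\cdot|x)$ of index $\rho(x)<0$ such that, for all $\lambda>0$,
$$
\lim_{y\to\infty}\frac{U(\lambda y|x)/U(y|x)-\lambda^{\gamma(x)}}{b(y|x)}=\lambda^{\gamma(x)}\frac{\lambda^{\rho(x)}-1}{\rho(x)}.
$$

**(C6)** $K$ is a bounded probability density supported in the unit ball of $\mathbb R^p$.

Write $k_n=nh^p\bar H(t_n|x)$ and $\|K\|_2^2=\int K^2$. Theorem 2.2 of NDD asserts that if (C1)-(C6) hold, $g(x)>0$,
$$
t_n\to\infty,\qquad k_n\to\infty,\qquad \sqrt{k_n}\,h\log t_n\to0, \tag{2.2}
$$
and
$$
\sqrt{k_n}\,b(t_n|x)\to0, \tag{2.3}
$$
then
$$
\sqrt{k_n}\Big(\widehat\gamma^{(c,H)}_{t_n}(x)-\gamma_1(x)\Big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma_x^2),\qquad \sigma_x^2=\frac{\gamma_1^3(x)}{\gamma(x)}\frac{\|K\|_2^2}{g(x)}. \tag{2.4}
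$$

The missing assumption concerns $\pi(u|x')=\mathbb P(\delta=1\mid Z>u,X=x')$, through the local averages
$$
p_n=\int K(v)\,\pi(t_n|x-hv)\,dv,\qquad q_n(\lambda)=\int\frac{K^2(v)}{\|K\|_2^2}\,\pi(\lambda t_n|x-hv)\,dv.
$$

**(C7)** $p_n\to p_x$, and $q_n(\lambda)\to p_x$ for every $\lambda\ge1$.

We begin with a limit theorem that needs no bias to be negligible on the scale $k_n^{-1/2}$. Let
$$
\varepsilon_n=h\log t_n+\big|b\big(1/\bar H(t_n|x)\,\big|\,x\big)\big|.
$$

**Proposition 2.1.** *Let $x$ be an interior point of $\mathcal X$ with $g(x)>0$. Assume (C1)-(C7), $t_n\to\infty$, $k_n\to\infty$ and $h\log t_n\to0$. Then*
$$
\sqrt{k_n}\Big(\widehat\gamma^{(c,H)}_{t_n}(x)-\theta_n\Big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma_x^2)\qquad\text{and}\qquad\theta_n=\frac{\gamma(x)}{p_n}+O(\varepsilon_n).
$$

The corrected theorem follows. Part (i) gives the exact bias condition, and part (ii) derives it from assumptions on the law of $Y$.

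**Theorem 2.2.** *Let $x$ be an interior point of $\mathcal X$ with $g(x)>0$. Assume (C1)-(C6), (2.2) and*
$$
\sqrt{k_n}\,b\big(1/\bar H(t_n|x)\,\big|\,x\big)\to0. \tag{2.5}
$$
*(When $\gamma(x)\le1$, (2.5) follows from (2.3).)*

*(i) Under (C7), the convergence (2.4) holds if and only if*
$$
\sqrt{k_n}\,(p_n-p_x)\to0. \tag{2.6}
$$

*(ii) Suppose that (C2), (C3) and (C5) also hold with $(F,\gamma_1,L_1)$ in place of $(H,\gamma,L)$, with a rate function $b_1$ of negative index such that $\sqrt{k_n}\,b_1(1/\bar F(t_n|x)\,|x)\to0$. Then (C7) and (2.6) hold, and so does (2.4).*

The next result shows that, at an interior point, Proposition 2.1 yields the original statement in every model for which that statement is true.

**Proposition 2.3.** *Assume (C1)-(C5), and let $x$ be an interior point of $\mathcal X$ with $g(x)>0$. Call $(K,h,t_n)$ admissible if it satisfies (C6), (2.2) and (2.3). Then (2.4) holds for all admissible triples if and only if (C7) and $\sqrt{k_n}(\theta_n-\gamma_1(x))\to0$ hold for all of them. If $\gamma(x)\le1$, the last condition may be replaced by (2.6).*

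**Remark 1.** NDD also rely on (2.6). It results from two claims whose proofs they omit: the expansion of $\mathbb E[\hat\psi_n]$ in their Lemma 6.3, and the relation $\sqrt{k_n}(\pi(t_n|x)-p_x)\to0$ that ends the proof of their Proposition 2.1. Example 2 below refutes the first claim and Example 1 the second. □

**Remark 2.** NDD tacitly take $x$ interior when they apply (C4) at $x-hv$. This restriction is needed. If $X$ is uniform on $\mathcal X=[0,1]$ and $x=0$, the kernels $\frac12 1_{[-1,1]}$ and $1_{[-1,0]}$ give the same estimator but different variances in (2.4). □

## 3. Counterexamples to the original statement

Let $X$ be uniform on $[-1,1]$, $x=0$ and $K=\frac121_{[-1,1]}$. In each example $\bar H(u|x')=(1+u^{1/\gamma})^{-1}$ with $\gamma$ constant. Conditions (C2)-(C4) and (C6) are then immediate. Since $U(y|x')=(y-1)^\gamma$, (C5) holds with $\rho=-1$ and $b(y|x')=\gamma/y$. Also $p_x=1/2$ in each example, and (C7) is evident from the formula for $\pi$, so Proposition 2.1 applies.

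**Example 1 (bias of the proportion due to the threshold).** Take $\gamma=1$, $h=n^{-3/10}$ and $t_n=n^{3/10}$. Then $k_n\sim n^{2/5}$, and (2.2), (2.3) and (2.5) hold. Let $Y$ and $C$ have hazard rates $a(u)/(1+u)$ and $(1-a(u))/(1+u)$, where
$$
a(u)=\tfrac12+\tfrac14(1+u)^{-1/2}.
$$
Both survival functions are asymptotic to positive multiples of $u^{-1/2}$, so (C1) holds with $\gamma_1=\gamma_2=2$. Moreover,
$$
\pi(u|x')=(1+u)\int_u^\infty\frac{a(z)}{(1+z)^2}\,dz=\frac12+\frac{1}{6\sqrt{1+u}}.
$$
Thus $\sqrt{k_n}(p_n-p_x)\sim n^{1/20}/6$. By Proposition 2.1, the left side of (2.4) tends to $-\infty$ in probability.

**Example 2 (bias of the proportion due to smoothing).** Keep $\gamma$, $h$ and $t_n$, and take
$$
\bar F(u|x')=(1+u)^{-a(x')},\qquad \bar G(u|x')=(1+u)^{a(x')-1},\qquad a(x')=\tfrac12+\tfrac14|x'|^{1/2}.
$$
Then (C1) holds, $\pi(u|x')=a(x')$ and $p_n=\frac12+\frac16\sqrt h$. Again $\sqrt{k_n}(p_n-p_x)\sim n^{1/20}/6$, with the same conclusion.

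**Example 3 (condition (2.3) cannot replace (2.5)).** Take $\bar F(u|x')=\bar G(u|x')=(1+u^{1/3})^{-1/2}$, so that $\gamma=3$, $\gamma_1=6$ and $\pi\equiv\frac12$. With $h=n^{-3/8}$ and $t_n=n^{3/8}$ we have $k_n\sim n^{1/2}$, and (2.2), (2.3) and (2.6) hold. Writing $\tau=t_n^{1/3}=n^{1/8}$,
$$
\theta_n=2(1+\tau)\int_{t_n}^\infty\frac{du}{u(1+u^{1/3})}=6(1+\tau)\log(1+1/\tau)=6+3/\tau+O(\tau^{-2}).
$$
Hence $\sqrt{k_n}(\theta_n-6)\sim3n^{1/8}$, and the left side of (2.4) tends to $+\infty$ in probability.

## 4. Conclusion and perspectives

Under the corrected conditions, the limit law announced by NDD follows from a scalar central limit theorem, with no need for the joint law of the Hill statistic and the uncensored proportion. Like theirs, our results are pointwise in $x$ and use a deterministic threshold. Random thresholds and uniformity in $x$ would require further arguments.

## 5. Appendix A: proofs

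We write $t,\gamma,\gamma_1,U(y),b(y)$ for $t_n,\gamma(x),\gamma_1(x),U(y|x),b(y|x)$, and $\kappa=\|K\|_2^2$. We take $n$ so large that $t\ge\max(u_0,e)$ and the closed ball of radius $h$ about $x$ lies in $\mathcal X$.

Besides Chebyshev's inequality and Slutsky's lemma, we use two textbook facts.

- If $b$ is regularly varying with negative index, then $b^*(y):=\sup_{z\ge y}|b(z)|\sim|b(y)|\to0$ as $y\to\infty$ (Bingham *et al.*, 1987, Theorem 1.5.3).
- Lyapunov's theorem: the row sums of an array of row-wise independent centred variables converge in law to $\mathcal N(0,\sigma^2)$ if the sum of the variances tends to $\sigma^2>0$ and the sum of the third absolute moments tends to $0$.

### 5.1. Preliminary result

The dyadic summation below is classical in the theory of slow variation with remainder (Bingham *et al.*, 1987, Section 3.12). Conditions (C2) and (C3) are used as in Lemma 1 of Daouia *et al.* (2011).

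**Lemma 5.1.** *Assume (C1)-(C3), (C5), $t\to\infty$ and $h\log t\to0$, so that $\varepsilon_n\to0$. Then, uniformly in $s\ge0$ and $d(x,x')\le h$,*
$$
\frac{\bar H(te^s|x')}{\bar H(t|x)}=e^{-s/\gamma}+O\big(\varepsilon_ne^{-s/(2\gamma)}\big).
$$

**Proof.** Let $f(y)=\log U(y)-\gamma\log y$. By (C5), $f(\lambda y)-f(y)=O(|b(y)|)$ as $y\to\infty$, for each fixed $\lambda>0$. Since $b(2y)/b(y)\to2^{\rho(x)}<1$, comparison with a geometric series gives
$$
\sum_{j\ge0}|f(2^{j+1}y)-f(2^jy)|=O(|b(y)|).
$$
So $c=\lim_jf(2^jy)$ exists. It does not depend on $y$, because $f(2^j\lambda y)-f(2^jy)\to0$. Therefore
$$
\log U(y)=c+\gamma\log y+O(|b(y)|).
$$
For $y=1/\bar H(u|x)$, we have $U(y)\le u\le U(z)$ for every $z>y$. Letting $z\downarrow y$ gives
$$
\log u=c-\gamma\log\bar H(u|x)+O\big(b^*(1/\bar H(u|x))\big),\qquad u\to\infty. \tag{5.1}
$$
The remainder is $O(\varepsilon_n)$ uniformly in $u\ge t$.

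By (C2) and (C3), replacing $x$ by $x'$ changes $\log\bar H(te^s|x)$ by at most $(c_\gamma+c_L)h(\log t+s)$. Using (5.1) at $u=te^s$ and at $u=t$, we obtain
$$
\log\frac{\bar H(te^s|x')}{\bar H(t|x)}=-\frac s\gamma+O\big(\varepsilon_n(1+s)\big).
$$
The lemma follows from $|e^z-1|\le|z|e^{|z|}$ and $\varepsilon_n\to0$. □

### 5.2. Proofs of main results

**Proof of Proposition 2.1.** Put $m_n=g(x)k_n$ and $\langle V\rangle=n\,\mathbb E[V]/m_n$. For $s\ge0$ we have $\{R>s\}=\{Z>te^s\}$. Condition on $X=x-hv$, and use Lemma 5.1 and $g(x-hv)/g(x)=1+O(h)$. For $j=1,2,3$, uniformly in $s\ge0$,
$$
\begin{aligned}
\langle w^j1_{\{R>s\}}\rangle&=e^{-s/\gamma}\int K^j(v)\,dv+O\big(\varepsilon_ne^{-s/(2\gamma)}\big),\\
\langle w^j\delta1_{\{R>s\}}\rangle&=e^{-s/\gamma}\int K^j(v)\,\pi(te^s|x-hv)\,dv+O\big(\varepsilon_ne^{-s/(2\gamma)}\big).
\end{aligned}\tag{5.2}
$$
Since $D=\delta1_{\{R>0\}}$ and $R^j=\int_0^\infty js^{j-1}1_{\{R>s\}}\,ds$, this gives
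$$
\langle wR\rangle=\gamma+O(\varepsilon_n),\qquad\langle wD\rangle=p_n+O(\varepsilon_n),\qquad\langle w^j(R^j+D)\rangle=O(1). \tag{5.3}
$$
By the bound for $j=2$, the following two averages have variance $O(1/m_n)$, so
$$
\frac1{m_n}\sum_{i=1}^nw_iR_i=\gamma+o_{\mathbb P}(1),\qquad\frac1{m_n}\sum_{i=1}^nw_iD_i=p_n+o_{\mathbb P}(1). \tag{5.4}
$$

We now use (C7) for the first time. With (5.3) it gives $\theta_n=\gamma/p_n+O(\varepsilon_n)\to\gamma_1$. With (5.2) and dominated convergence ($0\le q_n\le1$) it gives
$$
\langle w^2R^2\rangle\to2\kappa\gamma^2,\qquad\langle w^2RD\rangle\to\kappa\gamma p_x,\qquad\langle w^2D\rangle\to\kappa p_x.
$$
The variables $\xi_i=w_i(R_i-\theta_nD_i)$ are independent and identically distributed, and they are centred by the definition of $\theta_n$. As $\gamma_1p_x=\gamma$,
$$
\sum_{i=1}^n\operatorname{var}\Big(\frac{\xi_i}{\sqrt{m_n}}\Big)=\langle\xi_1^2\rangle\to\kappa\big(2\gamma^2-2\gamma_1\gamma p_x+\gamma_1^2p_x\big)=\kappa\gamma_1^2p_x.
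$$
By (5.3), $\sum_i\mathbb E|\xi_i/\sqrt{m_n}|^3=m_n^{-1/2}\langle|\xi_1|^3\rangle\to0$. Lyapunov's theorem, (5.4) and Slutsky's lemma yield
$$
\sqrt{m_n}\Big(\widehat\gamma^{(c,H)}_{t_n}(x)-\theta_n\Big)=\frac{m_n^{-1/2}\sum_i\xi_i}{m_n^{-1}\sum_iw_iD_i}\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{\kappa\gamma_1^2}{p_x}\Big),
$$
where the equality holds with probability tending to one. Since $\gamma_1^2/p_x=\gamma_1^3/\gamma$, division by $\sqrt{g(x)}$ completes the proof. □

**Proof of Theorem 2.2.** By (5.1), $1/\bar H(t|x)\sim e^{-c/\gamma}t^{1/\gamma}$. If $\gamma\le1$, this eventually exceeds $c't$ for some $c'>0$. Then $|b(1/\bar H(t|x))|\le b^*(c't)=O(|b(t)|)$, so (2.3) implies (2.5).

(i) By Proposition 2.1, (2.4) holds exactly when the deterministic shift $\sqrt{k_n}(\theta_n-\gamma_1)$ tends to $0$. By (2.2) and (2.5), $\sqrt{k_n}\,\varepsilon_n\to0$. The shift is therefore $-(\gamma_1/p_n)\sqrt{k_n}(p_n-p_x)+o(1)$, which proves (i).

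(ii) Let $\varepsilon_n'=h\log t+|b_1(1/\bar F(t|x)\,|x)|$. The proof of Lemma 5.1 applies to $F$. Dividing its conclusion by the case $s=0$ gives
$$
T(s):=\frac{\bar F(te^s|x')}{\bar F(t|x')}=e^{-s/\gamma_1}+O\big(\varepsilon_n'e^{-s/(2\gamma_1)}\big),
$$
uniformly in $s\ge0$ and $d(x,x')\le h$.

Given $X=x'$ and $Z>t$, the variables $A=\log(Y/t)$ and $B=\log(C/t)$ are independent, and $A$ has survival function $T$. Also $R=\min(A,B)$ and $\delta=1_{\{A\le B\}}$. Conditioning further on $B$, the mean of $R-\gamma_1\delta$ is
$$
\int_0^BT(s)\,ds-\gamma_1\big(1-T(B)\big).
$$
This expression vanishes when $T(s)=e^{-s/\gamma_1}$, so it is $O(\varepsilon_n')$ uniformly in $B$. Lemma 5.1 also gives $\mathbb E[R\mid X=x',Z>t]=\gamma+O(\varepsilon_n)$. Averaging over $B$, we find
$$
\pi(t|x')=p_x+O(\varepsilon_n+\varepsilon_n'),\qquad\text{uniformly in }d(x,x')\le h.
$$
This proves (2.6). The same estimate for the threshold $\lambda t$ proves (C7), and (i) gives (2.4). □

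**Proof of Proposition 2.3.** Condition (2.2) implies $h\log t\to0$, so sufficiency follows from Proposition 2.1.

Conversely, suppose that (2.4) holds for all admissible triples, and fix one. The estimator converges in probability to $\gamma_1>0$. By (2.1) and (5.4), which was proved without (C7), this forces $p_n\to\gamma/\gamma_1=p_x$.

For $\lambda\ge1$, the triple $(K^2/\kappa,h,\lambda t_n)$ is also admissible, by regular variation of $\bar H(\cdot|x)$ and $b$. The same reasoning applied to it gives $q_n(\lambda)\to p_x$. Thus (C7) holds, and comparing (2.4) with Proposition 2.1 gives $\sqrt{k_n}(\theta_n-\gamma_1)\to0$. The assertion for $\gamma\le1$ follows from Theorem 2.2(i). □

## References

Beirlant, J., Guillou, A., Dierckx, G., Fils-Villetard, A., 2007. Estimation of the extreme value index and extreme quantiles under random censoring. Extremes 10(3), 151-174.

Bingham, N.H., Goldie, C.M., Teugels, J.L., 1987. Regular Variation. Cambridge University Press.

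Bladt, M., Øhlenschlæger, C., 2024. Heterogeneous extremes in the presence of random covariates and censoring. arXiv:2406.06113.

Brahimi, B., Meraghni, D., Necir, A., 2015. Gaussian approximation to the extreme value index estimator of a heavy-tailed distribution under random censoring. Mathematical Methods of Statistics 24, 266-279. arXiv:1302.1666.

Daouia, A., Gardes, L., Girard, S., Lekina, A., 2011. Kernel estimators of extreme level curves. Test 20, 311-333.

Einmahl, J.H.J., Fils-Villetard, A., Guillou, A., 2008. Statistics of extremes under random censoring. Bernoulli 14(1), 207-227.

Goegebeur, Y., Guillou, A., Qin, J., 2019. Bias-corrected estimation for conditional Pareto-type distributions with random right censoring. Extremes 22, 459-498.

Goegebeur, Y., Guillou, A., Schorgen, A., 2014. Nonparametric regression estimation of conditional tails: the random covariate case. Statistics 48(4), 732-755.

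Ndao, P., Diop, A., Dupuy, J.-F., 2016. Nonparametric estimation of the conditional extreme-value index with random covariates and censoring. Journal of Statistical Planning and Inference 168, 20-37.

Stupfler, G., 2016. Estimating the conditional extreme-value index under random right-censoring. Journal of Multivariate Analysis 144, 1-24.
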